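# Clock-Free Centering for the Latent Deformation Model: A Classification of the Continuous Rules

Claude

*Autonomous unpublished manuscript*

## 1 Setup and Motivation

In the latent deformation model (LDM) of Carroll and Müller (2023), the $p\ge 2$ curves recorded on subject $i$ over $\mathcal T=[0,1]$ are

$$X_{ij}=A_{ij}\,(\lambda\circ\Psi_j\circ H_i),\qquad i=1,\dots,n,\quad j=1,\dots,p. \tag{1}$$

The latent curve $\lambda$ has unit uniform norm, and the $A_{ij}$ are positive amplitudes. The component deformations $\Psi_j$ and the random subject deformations $H_i$ belong to the group $\mathcal W$ of increasing homeomorphisms of $\mathcal T$. The curves $\gamma_j=\lambda\circ\Psi_j$ are called tempos. Two conventions fix the timing of $\lambda$:

$$\frac1p\sum_{j=1}^p\Psi_j^{-1}=\mathrm{id}, \tag{2}$$

$$E\,H_i^{-1}=\mathrm{id}. \tag{3}$$

Carroll (2026) estimates $\lambda$ by taking a Fréchet mean of estimated tempos $\hat\gamma_j$ modulo warping, and then centering it by the sample version of (2). The main shape condition there is the following.

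(L3) The curve $\lambda$ is in $C^2(\mathcal T)$, and its critical points are finite in number and nondegenerate.

Under (L3) and for Lipschitz $\Psi_j^{-1}$, this Fréchet mean estimator (FME) satisfies

$$\|\hat\lambda_F-\lambda\|_\infty\le C(\varepsilon+\rho),\qquad \varepsilon=\max_j\|\hat\gamma_j-\gamma_j\|_\infty, \tag{4}$$

where $\rho$ is an optimization tolerance.

The Fréchet mean does not depend on the scale on which time is recorded, but the centering does. If two components peak at times $0.04$ and $0.64$, then (2) puts the latent peak at $0.34$. The same analysis on the scale $\sqrt t$ puts it at $t=0.25$. This matters in the LDM because every subject runs on a different clock. The normalized curves of subject $i$ are $\gamma_j\circ H_i$, yet the FME applied to them does not in general return $\lambda\circ H_i$, even without noise.

We ask which rules could replace the average in (2) if the result is to be the same on every clock. We answer this for all rules that depend only on the deformations and are continuous in the uniform norm.

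- The clock-free rules are exactly the finite maxima of finite minima of compositions $\varphi_{j_{2r}}\circ\varphi_{j_{2r-1}}^{-1}\circ\cdots\circ\varphi_{j_1}^{-1}\circ\varphi_{j_0}$ of their arguments.
- Over models with (L3) and bi-Lipschitz deformations, each such rule either retains the linear bound (4) or has worst-case error exponent exactly $1/2$.
- Suppose that the rule must also ignore the labels of the components and the direction of time. For even $p$ there is no clock-free rule. For odd $p$, the pointwise median is the only one that retains (4).

The closest earlier results concern means of real numbers. A continuous function of $p$ numbers that commutes with all increasing bijections is built from maxima and minima, and is an order statistic if it is symmetric; see Orlov (1981) and the survey of Marichal and Mesiar (2009). This settles the question for rules whose value at $t$ uses only the values of the deformations at $t$. We assume no such locality, and further rules then exist. Our classification also identifies the continuous conjugation-equivariant operations on $\mathcal W$ with a free lattice-ordered group. That group has well-developed representations (Holland, 1963; Conrad, 1970; Colacito and Marra, 2020), but we know of no earlier proof that continuity and equivariance alone characterize its elements.

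Medians themselves are not new in this setting. Depth-based medians are used for warped curves by Arribas-Gil and Romo (2012), and in the LDM by Arribas-Gil and López-Pintado (2026). Hora et al. (2013) study the pointwise median of distribution functions. What we add is a description of all the clock-free alternatives and of their cost.

Section 2 defines centering rules and the associated estimators. The results are stated in Section 3 and proved in Section 4.

## 2 Centering Rules and the Fréchet Mean Estimator

We give $\mathcal W$ the uniform topology, in which composition and inversion are continuous. Maxima, minima and medians of functions are taken pointwise, and they preserve $\mathcal W$. Composition acts on a tuple $\varphi=(\varphi_1,\dots,\varphi_p)$ coordinate by coordinate.

A *centering rule* is a continuous map $M:\mathcal W^p\to\mathcal W$ such that

$$M(\varphi\circ b)=M(\varphi)\circ b\qquad\text{for all } b\in\mathcal W. \tag{5}$$

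It gives the standardization

$$M(\Psi_1^{-1},\dots,\Psi_p^{-1})=\mathrm{id}, \tag{6}$$

which is (2) when $M$ is the arithmetic mean. Condition (6) does not restrict the tempos. If its left side equals $b$, it holds after replacing $\lambda$ by $\lambda\circ b^{-1}$ and $\Psi_j$ by $b\circ\Psi_j$.

We call a centering rule *clock-free* if also

$$M(a\circ\varphi)=a\circ M(\varphi)\qquad\text{for all } a\in\mathcal W. \tag{7}$$

Equivalently, whenever (6) holds, the rule applied to the inverse deformations $(\Psi_j\circ H)^{-1}$ of any one subject returns $H^{-1}$. A rule is *symmetric* if it is invariant under permutations of its arguments. It is *reversible* if $M(R\circ\varphi\circ R)=R\circ M(\varphi)\circ R$ for $R(t)=1-t$. The arithmetic mean is symmetric and reversible, but not clock-free.

Write $d(f,g)=\inf_{\varphi\in\mathcal W}\|f\circ\varphi-g\|_\infty$. Given $\hat\gamma_1,\dots,\hat\gamma_p\in C(\mathcal T)$ and $\rho\ge0$, we keep the first two steps of Carroll (2026) and use $M$ in the third.

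**Step 1.** (Template) Take $\hat\mu\in C(\mathcal T)$ that minimizes $p^{-1}\sum_j d^2(\hat\gamma_j,\mu)$ to within $\rho^2$.

**Step 2.** (Alignment) Take $\hat\varphi_j\in\mathcal W$ with $\|\hat\gamma_j\circ\hat\varphi_j-\hat\mu\|_\infty\le d(\hat\gamma_j,\hat\mu)+\rho$.

**Step 3.** (Centering) Return $\hat\lambda_M=\hat\mu\circ M(\hat\varphi)^{-1}$.

If $M$ is clock-free, composing all the inputs with some $H\in\mathcal W$ composes the possible outputs with $H$.

## 3 Results

Let $\mathcal W_L$ be the compact set of $g\in\mathcal W$ such that $g$ and $g^{-1}$ are $L$-Lipschitz, and let $\mathcal W_*=\bigcup_{L\ge1}\mathcal W_L$. Let $\mathcal D\subset\mathcal W_*$ be the group of increasing $C^\infty$ diffeomorphisms. The uniform closure $\overline{\mathcal W}$ of $\mathcal W$ consists of the continuous nondecreasing maps of $\mathcal T$ onto itself.

A *word* in $g_1,\dots,g_k$ is a finite, possibly empty, composition of the $g_j$ and their inverses. An *alternating word* of length $2r+1$, $r\ge0$, has the form

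$$w(\varphi)=\varphi_{j_{2r}}\circ\varphi_{j_{2r-1}}^{-1}\circ\varphi_{j_{2r-2}}\circ\cdots\circ\varphi_{j_1}^{-1}\circ\varphi_{j_0}. \tag{8}$$

**Main idea.** Fixing one argument of a clock-free rule at the identity gives a map that commutes with conjugation. By continuity, this map also commutes with degenerate changes of clock, which may pause or jump. That forces every strict inequality between its values at two inputs and two thresholds to be reproduced by a single word. Every tuple becomes bi-Lipschitz with a universal constant on a suitable clock, so compactness bounds the length of the words needed. Finally, a word of length three or more reads a deformation at one time and reports the result at another. It can therefore carry the large alignment error at a peak of $\lambda$ to a place where $\lambda$ is steep.

**Proposition 1** (Maps that commute with conjugation). *Let $k\ge1$, and let $F:\mathcal W_*^k\to\overline{\mathcal W}$ be continuous on each $\mathcal W_L^k$. Suppose that*

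$$F(h\circ g\circ h^{-1})\circ h=h\circ F(g)\qquad\text{for all } g\in\mathcal W_*^k,\ h\in\mathcal W_*. \tag{9}$$

*Then $F$ is a finite maximum of finite minima of words in $g_1,\dots,g_k$.*

The free lattice-ordered group on $k$ generators embeds in $\mathcal W$ as a lattice-ordered group (Holland, 1963), so its distinct elements define distinct maps $\mathcal W^k\to\mathcal W$. Since $\mathcal W_*$ is dense in $\mathcal W$, Proposition 1 shows that these are all the continuous maps $\mathcal W^k\to\mathcal W$ that commute with conjugation.

**Theorem 1** (Classification).

*(i) A map $M:\mathcal W^p\to\mathcal W$ is a clock-free centering rule if and only if there are finite nonempty sets $S_1,\dots,S_K$ of alternating words such that*

$$M(\varphi)=\max_{1\le i\le K}\ \min_{w\in S_i}\,w(\varphi)\qquad\text{for all }\varphi. \tag{10}$$

*(ii) Representation (10) also holds for any $M:\mathcal D^p\to\mathcal W$ that satisfies (5) and (7) for $a,b\in\mathcal D$ and is uniformly continuous, in the uniform norm, on each $(\mathcal D\cap\mathcal W_L)^p$.*

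Part (ii) shows that the conclusion does not come from admitting rough deformations or rough clocks.

**Corollary 1** (Obstructions). *Let $M$ be a symmetric clock-free centering rule. Then $M(\varphi)$ fails to be differentiable for some $\varphi\in\mathcal D^p$. If $p$ is even, $M$ is not reversible.*

We call a clock-free rule *pointwise* if (10) holds with words of length one. Not every clock-free rule is pointwise. For odd $p\ge3$, let $u,m,v$ be the minimum, median and maximum of the $\varphi_j$. Then

$$\operatorname{med}\{u\circ m^{-1}\circ v,\ m,\ v\circ m^{-1}\circ u\}$$

is clock-free, symmetric and reversible. Where the $\varphi_j$ are small shifts by $0,\eta,\dots,\eta,3\eta$, it is the shift by $2\eta$. The next results show that stability separates such rules from the pointwise ones.

**Lemma 1** (Stability of pointwise rules). *Let $\lambda$ be continuous, and monotone on each of $N$ intervals that partition $\mathcal T$. Let $M$ be a pointwise rule with any number of arguments. If tuples $\varphi,\hat\varphi$ in $\mathcal W$ and a curve $\hat\mu$ satisfy $\|\lambda\circ\varphi_j^{-1}\circ\hat\varphi_j-\hat\mu\|_\infty\le\delta$ for all $j$, then*

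$$\|\hat\mu\circ M(\hat\varphi)^{-1}-\lambda\circ M(\varphi)^{-1}\|_\infty\le(1+4N)\,\delta .$$

Call a model *regular* if it satisfies (6) and (L3), and all $\Psi_j$ lie in $\mathcal W_*$.

**Theorem 2** (Two error exponents). *Let $M$ be a clock-free centering rule, and let $\varepsilon$ be as in (4).*

*(i) If $M$ is pointwise, (6) holds, and $\lambda$ is as in Lemma 1, then*

$$\|\hat\lambda_M-\lambda\|_\infty\le(1+4N)(1+\sqrt p)(\varepsilon+\rho).$$

*(ii) For every regular model there is a constant $C$ such that $\|\hat\lambda_M-\lambda\|_\infty\le C(\varepsilon+\rho)^{1/2}$ whenever $\varepsilon+\rho\le1$.*

*(iii) If $M$ is not pointwise, there are a regular model and a constant $c>0$ with the following property. For every sufficiently small $h>0$ there are continuous $\hat\gamma_j$ with $\varepsilon\le h^2$ for which Steps 1–3 can be carried out with $\rho=0$, and every such output satisfies $\|\hat\lambda_M-\lambda\|_\infty\ge ch$.*

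The model in (iii) has a parabola as its latent curve, and the $\hat\gamma_j$ are exact warps of that parabola. The loss is thus a property of the standardization and not of the optimization.

Say that $M$ is *linearly stable* if every regular model has a constant $C$ for which $\|\hat\lambda_M-\lambda\|_\infty\le C(\varepsilon+\rho)$ always holds.

**Corollary 2** (Characterization of the median). *The centering rules that are clock-free, symmetric and linearly stable are exactly the $p$ pointwise order statistics. Such a rule is reversible if and only if $p$ is odd and the rule is the median.*

Convention (3) also depends on the clock. It can be replaced by the clock-free requirement that $t$ be the median of $H_i(t)$, which we use in a quantitative form.

(H) The $H_i$ are i.i.d., and there are $c,u_0>0$ such that $P\{H_1(t)\ge t+u\}$ and $P\{H_1(t)\le t-u\}$ are both at most $1/2-cu$ for all $t\in\mathcal T$ and $0<u\le u_0$.

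Let $\tilde X_{ij}$ be continuous estimates of the normalized curves, with error $\varepsilon_n=\max_{i,j}\|\tilde X_{ij}-\gamma_j\circ H_i\|_\infty$. Align all $np$ of them to $\hat\mu=\tilde X_{11}$ as in Step 2, with tolerance $\rho_n$ and resulting warps $\hat\varphi_{ij}$. Set

$$\hat\lambda=\hat\mu\circ\big(\operatorname{med}_i\operatorname{med}_j\hat\varphi_{ij}\big)^{-1},$$

using the lower median when $n$ is even. The passage from the $\tilde X_{ij}$ to $\hat\lambda$ commutes with every change of clock.

**Theorem 3** (Rate of convergence). *Let $p$ be odd, and suppose that $\operatorname{med}_j\Psi_j^{-1}=\mathrm{id}$ and (H) hold in place of (2) and (3). If $\lambda$ is Lipschitz and as in Lemma 1, then*

$$\|\hat\lambda-\lambda\|_\infty\le(1+4N)(3\varepsilon_n+\rho_n)+\mathcal O_P\big(\sqrt{\log n/n}\big).$$

*The last term is $\mathcal O_P(n^{-1/2})$ if the $H_i$ lie in a fixed finite-dimensional linear space, such as a spline space.*

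Two kinds of construction fall outside the classification. The first consists of rules that are continuous only in a norm involving derivatives. The second uses the values of the curves as well as their deformations. For example, the cross-sectional mean of increasing tempos does not depend on the time scale, although it depends on the response scale. For tempos in $\mathcal W$, Theorem 1 lists all continuous averages that depend on neither scale.

## 4 Proofs

In this section we write composition as juxtaposition, and $\|\cdot\|$ for the uniform norm.

**Proof of Proposition 1.**

*Step (a): invariant alignments are preserved.* An *alignment* is a set $\Gamma=\{(\pi(r),\tilde\pi(r)):r\in\mathcal T\}$, where $\pi,\tilde\pi:\mathcal T\to\mathcal T$ are nondecreasing and $\pi+\tilde\pi=2\,\mathrm{id}$. Both maps are then 2-Lipschitz and fix $0$ and $1$. Let $g,\tilde g\in\mathcal W_L^k$, and suppose that each map $g_j\times\tilde g_j$ of the square sends $\Gamma$ into itself. We claim that $F(g)\times F(\tilde g)$ does too. This is a version of the known principle that continuous conjugacy invariants cannot distinguish semiconjugate actions; see Mann and Wolff (2017) for the circle.

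Put $f_j=(g_j\pi+\tilde g_j\tilde\pi)/2$. A point of $\Gamma$ has the average of its coordinates as its parameter, so invariance gives

$$\pi f_j=g_j\pi,\qquad\tilde\pi f_j=\tilde g_j\tilde\pi .$$

For $0<\theta<1$, let $\pi_\theta=(1-\theta)\pi+\theta\tilde\pi\in\mathcal W_*$ and $g_j^\theta=\pi_\theta f_j\pi_\theta^{-1}$. The increments of

$$\pi_\theta f_j=(1-\theta)\,g_j\pi+\theta\,\tilde g_j\tilde\pi$$

lie between $1/L$ and $L$ times those of $\pi_\theta$. Hence $g_j^\theta\in\mathcal W_L$, and taking $\theta=1/2$ shows that $f_j\in\mathcal W_L$. Moreover,

$$\|g_j^\theta-g_j\|=\|\pi_\theta f_j-g_j\pi_\theta\|\le\|\pi_\theta f_j-\pi f_j\|+\|g_j\pi-g_j\pi_\theta\|\le(1+L)\theta .$$

By (9), $F(g^\theta)\pi_\theta=\pi_\theta F(f)$. Letting $\theta\to0$ gives $F(g)\pi=\pi F(f)$. Letting $\theta\to1$ gives $F(\tilde g)\tilde\pi=\tilde\pi F(f)$ in the same way. This proves the claim.

The graph of any $h\in\mathcal W$ is an alignment. Consequently, (9) holds for every $h\in\mathcal W$ such that both $g$ and $hgh^{-1}$ lie in $\mathcal W_*^k$.

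*Step (b): one word serves two inputs.* Let $g,\tilde g\in\mathcal W_*^k$ and $x,y,\tilde x,\tilde y\in\mathcal T$ satisfy

$$F(g)(x)>y,\qquad F(\tilde g)(\tilde x)<\tilde y. \tag{11}$$

We show that some word $w$ satisfies

$$w(g)(x)>y,\qquad w(\tilde g)(\tilde x)<\tilde y. \tag{12}$$

Let $Q\subset\mathcal T^2$ be the closure of

$$Q_0=(\{0\}\times\mathcal T)\ \cup\ (\mathcal T\times\{1\})\ \cup\ \bigcup_w\,[0,w(g)(x)]\times[w(\tilde g)(\tilde x),1].$$

Moving a point of $Q$ left or up within the square keeps it in $Q$, and each $g_j\times\tilde g_j$ maps $Q$ onto itself. Let $\Gamma$ consist of the points of $Q$ that have no point of $Q$ both strictly to their right and strictly below them. This description uses only $Q$ and the order on each axis, so $\Gamma$ is also invariant.

For $r\in\mathcal T$, the segment $\{(s,\tilde s)\in\mathcal T^2:s+\tilde s=2r\}$ has its upper left endpoint in $Q$. Its rightmost point in $Q$ belongs to $\Gamma$, since a point of $Q$ strictly to the right and below would let us move further along the segment within $Q$. No other point of the segment belongs to $\Gamma$. Any two points of $\Gamma$ are comparable in the coordinatewise order, so $\Gamma$ is an alignment.

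The empty word shows that $(x,\tilde x)\in Q$. Hence some $(s,\tilde s)\in\Gamma$ has $x\le s$ and $\tilde x\ge\tilde s$. By Step (a), $(F(g)(s),F(\tilde g)(\tilde s))\in Q$. Since $F(g)$ and $F(\tilde g)$ are nondecreasing, also $(F(g)(x),F(\tilde g)(\tilde x))\in Q$.

By (11), the relatively open set $(y,1]\times[0,\tilde y)$ therefore meets $Q$, and so it meets $Q_0$. It misses the left and top edges of the square, so it meets one of the rectangles. This gives (12).

*Step (c): the word has bounded length.* Put $L=4k$. We first show that for any $g\in\mathcal W^k$ and $0\le u<v\le1$ there is $h\in\mathcal W$ with

$$hgh^{-1}\in\mathcal W_L^k,\qquad h(v)-h(u)\ge1/4. \tag{13}$$

We use the averaging construction of Deroin, Kleptsyn and Navas (2007). Choose $h_0\in\mathcal W$ with $h_0(v)-h_0(u)\ge1/2$, and set

$$h=\frac1Z\sum_wL^{-|w|}\,h_0\,w(g),\qquad Z=\sum_wL^{-|w|}\le\sum_{\ell\ge0}\Big(\frac{2k}{L}\Big)^\ell=2 .$$

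The sums run over the free group on $k$ generators, and $|w|$ is the reduced length. The series converges uniformly, so $h\in\mathcal W$. The empty word alone gives the second part of (13).

Multiplication on the right by a letter permutes the free group and changes lengths by at most one. Thus the increments of $hg_j^{\pm1}$ are at most $L$ times those of $h$, which is the first part of (13).

We now claim that the length of $w$ in (12) can be bounded in terms of $F$ alone. Otherwise, for each $\ell$ there are triples $(g^{(\ell)},x_\ell,y_\ell)$ and $(\tilde g^{(\ell)},\tilde x_\ell,\tilde y_\ell)$ that satisfy (11), while no word of length at most $\ell$ satisfies (12).

Replacing a triple $(g,x,y)$ by $(hgh^{-1},h(x),h(y))$ does not change which words satisfy (12). Apply (13) to each triple separately. By the last sentence of Step (a), we may then assume that all the tuples lie in $\mathcal W_L^k$ and that

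$$F(g^{(\ell)})(x_\ell)\ge y_\ell+\tfrac14,\qquad F(\tilde g^{(\ell)})(\tilde x_\ell)\le\tilde y_\ell-\tfrac14 .$$

By compactness, both sequences of triples converge along a common subsequence. Since $F$ is continuous on $\mathcal W_L^k$, the limits satisfy (11). Step (b) gives a word that satisfies (12) at the limits. The inequalities are strict, so the same word satisfies them far along the subsequence. This is a contradiction.

*Step (d): the max–min formula.* By Step (c), there is a finite set $S$ of words that contains a solution of (12) whenever (11) holds. As $(g,x,y)$ ranges over the triples with $F(g)(x)>y$, let $S_1,\dots,S_K$ be the distinct sets of the form

$$\{w\in S:\ w(g)(x)>y\}.$$

Each is nonempty, as we see by taking $\tilde x=0$ and $\tilde y=1$. Put $G=\max_i\min_{w\in S_i}w$.

If $F(g)(x)>y$, then $G(g)(x)>y$ by construction. If $F(\tilde g)(\tilde x)<\tilde y$, then every $S_i$ contains a word with $w(\tilde g)(\tilde x)<\tilde y$, so $G(\tilde g)(\tilde x)<\tilde y$. The first implication gives $G\ge F$ and the second gives $G\le F$. □

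**Proof of Theorem 1.** An alternating word is continuous and satisfies $w(a\varphi b)=a\,w(\varphi)\,b$. Maxima and minima commute with composition by increasing maps. Hence (10) defines a clock-free centering rule.

Conversely, let $M$ be such a rule. Put $k=p-1$ and $F(g)=M(g_1,\dots,g_k,\mathrm{id})$. Then $F$ satisfies (9), and

$$M(\varphi)=F(\varphi_1\varphi_p^{-1},\dots,\varphi_k\varphi_p^{-1})\,\varphi_p .$$

A word in the $\varphi_j\varphi_p^{-1}$, composed on the right with $\varphi_p$, is an alternating word. Proposition 1 therefore gives (10) on $\mathcal W_*^p$, and density gives it on $\mathcal W^p$.

For (ii), define $F$ on $\mathcal D^k$ by the same formula. The Bernstein polynomials of $g\in\mathcal W_L$ converge uniformly to $g$, fix $0$ and $1$, and have derivatives in $[1/L,L]$. Hence $\mathcal D\cap\mathcal W_L$ is dense in $\mathcal W_L$. By uniform continuity, $F$ has a unique continuous extension $\mathcal W_L^k\to\overline{\mathcal W}$, and the extensions for different $L$ agree. Identity (9) passes to the limit, because $hgh^{-1}\in\mathcal W_{L^3}^k$ when $h\in\mathcal W_L$ and $g\in\mathcal W_L^k$. Proposition 1 now applies as before. □

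**Proof of Corollary 1.** To the word (8), associate the linear form $x_{j_{2r}}-x_{j_{2r-1}}+\dots+x_{j_0}$ on $\mathbb R^p$. Let $f$ be the function obtained from (10) by replacing each word with its form. Then

$$f(0)=0,\qquad f(x+\mathbf 1)=f(x)+1,\qquad f(\mathbb Z^p)\subset\mathbb Z,$$

where $\mathbf 1=(1,\dots,1)$.

Let $v:\mathcal T\to\mathbb R^p$ be smooth and vanish at $0$ and $1$. For small $\eta$, the maps $\varphi_j^\eta=\mathrm{id}+\eta v_j$ lie in $\mathcal D$. Expanding each of the finitely many words to first order gives

$$\lim_{\eta\downarrow0}\frac{M(\varphi^\eta)(t)-t}{\eta}=f(v(t)). \tag{14}$$

In particular, $f$ is symmetric.

Suppose that $M(\varphi)$ is differentiable for every $\varphi\in\mathcal D^p$. Take $v$ affine on $[1/4,3/4]$, with arbitrary values at $1/3$ and $2/3$. For small $\eta$, each word in (10) is affine on $[1/3,2/3]$. There $M(\varphi^\eta)$ is differentiable and has finitely many affine pieces, so it is affine. By (14), $f$ is affine on every segment, and hence linear. Symmetry and $f(\mathbf 1)=1$ then give $f(1,0,\dots,0)=1/p$, which is not an integer.

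Suppose next that $p$ is even and $M$ is reversible. Then (14) at $t=1/2$ gives $f(-x)=-f(x)$. Let $x$ have $p/2$ coordinates equal to $0$ and the others equal to $1$. By symmetry, $f(x)=f(\mathbf 1-x)=1-f(x)$. Thus $f(x)=1/2$, which again is not an integer. □

**Proof of Lemma 1.** Let $V(t)$ be the total variation of $\lambda$ on $[0,t]$. As in the proof of Lemma 1 of Carroll (2026),

$$\|V\alpha-V\beta\|\le2N\,\|\lambda\alpha-\lambda\beta\|\qquad\text{for all }\alpha,\beta\in\mathcal W. \tag{15}$$

Indeed, $V(\alpha(t))$ is the sum of the absolute increments of $\lambda\alpha$ over a partition of $[0,t]$ into at most $N$ intervals. Replacing $\lambda\alpha$ by $\lambda\beta$ changes this sum by at most the right side of (15), and the new sum is at most $V(\beta(t))$. Exchanging $\alpha$ and $\beta$ completes the proof of (15).

Put $\alpha_j=\varphi_j^{-1}\hat\varphi_j$, $\alpha_-=\min_j\alpha_j$ and $\alpha_+=\max_j\alpha_j$. A pointwise rule is nondecreasing in each argument, so (5) gives

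$$M(\varphi)\,\alpha_-\le M(\hat\varphi)\le M(\varphi)\,\alpha_+ .$$

Thus $\alpha=M(\varphi)^{-1}M(\hat\varphi)$ lies between $\alpha_-$ and $\alpha_+$. Since $V$ is nondecreasing and $\|\lambda\alpha_j-\lambda\alpha_1\|\le2\delta$,

$$\|\lambda\alpha-\lambda\alpha_1\|\le\|V\alpha-V\alpha_1\|\le\max_j\|V\alpha_j-V\alpha_1\|\le4N\delta .$$

The norm in the lemma equals $\|\hat\mu-\lambda\alpha\|$, which is at most $\delta+4N\delta$. □

**Proof of Theorem 2.** We use Lemma 1 of Carroll (2026) in the following form. Under (L3) there is a constant $C_\lambda$ such that

$$\|g-\mathrm{id}\|^2\le C_\lambda\|\lambda g-\lambda\|\qquad\text{for all } g\in\mathcal W. \tag{16}$$

*Step (a): the upper bounds.* The template is controlled as in Carroll (2026). Since $d(\hat\gamma_j,\lambda)\le\varepsilon$ for all $j$, Step 1 gives $d^2(\hat\gamma_j,\hat\mu)\le p(\varepsilon^2+\rho^2)$. Step 2 then gives

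$$\|\gamma_j\hat\varphi_j-\hat\mu\|\le\delta:=(1+\sqrt p)(\varepsilon+\rho).$$

Part (i) follows from (6) and our Lemma 1, with $\varphi_j=\Psi_j^{-1}$.

For (ii), suppose that all $\varphi_j$ lie in $\mathcal W_L$. Put $\alpha_j=\varphi_j^{-1}\hat\varphi_j$ and $g_j=\alpha_j\alpha_1^{-1}$. Then $\|\lambda g_j-\lambda\|\le2\delta$, so (16) gives

$$\eta:=\max_j\|g_j-\mathrm{id}\|\le(2C_\lambda\delta)^{1/2}.$$

Each letter $(\varphi_jg_j)^{\pm1}$ is within $L\eta$ of the $L$-Lipschitz map $\varphi_j^{\pm1}$. By induction, replacing $\varphi_j$ by $\varphi_jg_j$ changes a word of length at most $\ell$ by at most $\ell L^\ell\eta$. Let $\ell$ be the greatest length in (10). Then $\kappa=M(\varphi_1g_1,\dots,\varphi_pg_p)$ satisfies $\|\kappa-\mathrm{id}\|\le\ell L^\ell\eta$. Since $M(\hat\varphi)=\kappa\alpha_1$,

$$\|\hat\lambda_M-\lambda\|=\|\hat\mu-\lambda\kappa\alpha_1\|\le\delta+\|\lambda'\|\,\ell L^\ell(2C_\lambda\delta)^{1/2},$$

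which proves (ii).

*Step (b): a rule that always selects one of its arguments is pointwise.* Suppose that $M(\varphi)(t)\in\{\varphi_1(t),\dots,\varphi_p(t)\}$ for all $\varphi$ and $t$. We argue as Ovchinnikov (2002) does for piecewise linear functions.

Let $M(\varphi)(t)>y$ and $M(\tilde\varphi)(\tilde t)<\tilde y$, where $t,\tilde t\in(0,1)$. By (5) we may take $\tilde t=t$. For $\theta\in[0,1]$, put

$$\varphi^\theta=(1-\theta)\varphi+\theta\tilde\varphi,\qquad y_\theta=(1-\theta)y+\theta\tilde y .$$

The continuous function $\theta\mapsto M(\varphi^\theta)(t)-y_\theta$ is positive at $0$ and negative at $1$. Let $\theta_0$ be its first zero. Along some sequence increasing strictly to $\theta_0$, it agrees with a single one of the affine functions $\theta\mapsto\varphi_j^\theta(t)-y_\theta$. That affine function vanishes at $\theta_0$ and is positive to the left of $\theta_0$. Hence $\varphi_j(t)>y$ and $\tilde\varphi_j(t)<\tilde y$.

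Step (d) of the proof of Proposition 1 now applies with words of length one, and shows that $M$ is pointwise.

*Step (c): finding a long word that is used.* Now let $M$ not be pointwise. Let $E_r\subset\mathcal W^p\times\mathcal T$ be the closed set of pairs $(\varphi,t)$ such that $M(\varphi)(t)=w(\varphi)(t)$ for some alternating word of length at most $2r+1$. By Theorem 1, there is a least $r$ for which $E_r$ is the whole space. By Step (b), $r\ge1$.

The complement of $E_{r-1}$ is open and nonempty. It is covered by the finitely many closed sets $\{(\varphi,t):M(\varphi)(t)=w(\varphi)(t)\}$ with $w$ of length $2r+1$. Hence, for one such word $w$, written as in (8), the open set

$$U=\operatorname{int}\{(\varphi,t):M(\varphi)(t)=w(\varphi)(t)\}\setminus E_{r-1}$$

is nonempty.

Choose $(\varphi,t)\in U$ with $\varphi$ piecewise linear. By (10), $M(\varphi)$ is also piecewise linear. The set $U$ is invariant under $(\varphi,t)\mapsto(\varphi b,b^{-1}(t))$, so we may assume that $M(\varphi)=\mathrm{id}$. We have $0<t<1$, because all words agree at the endpoints.

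Define $s_0=t$ and $s_i=\varphi_{j_{2i-1}}^{-1}\varphi_{j_{2i-2}}(s_{i-1})$ for $1\le i\le r$. Put $z=s_r\in(0,1)$ and $q=j_{2r}$, so that $\varphi_q(z)=w(\varphi)(t)=t$. Then

$$z\notin\{s_0,\dots,s_{r-1}\}\qquad\text{and}\qquad j_{2r-1}\ne q. \tag{17}$$

If either statement failed, a shorter alternating word would take the same value at $(\varphi,t)$, and this pair would lie in $E_{r-1}$.

*Step (d): placing a peak at $z$.* Take the regular model with $\lambda(s)=1-(s-z)^2$ and $\Psi_j=\varphi_j^{-1}$. Let $h$ be so small that $J=[z-h,z+h]$ lies in $(0,1)$ and misses $s_0,\dots,s_{r-1}$. Choose $g\in\mathcal W$ equal to the identity outside $J$, with $g(z)=z+h/2$. Define

$$\psi_q=\varphi_qg,\qquad\psi_j=\varphi_j\ \ (j\ne q),\qquad\hat\gamma_j=\lambda\psi_j^{-1}.$$

Since $\lambda$ oscillates by $h^2$ on $J$, we have $\varepsilon\le h^2$.

Steps 1 and 2 with $\rho=0$ are satisfied by $\hat\mu=\lambda$ and $\hat\varphi=\psi$. Every solution has $\lambda\psi_j^{-1}\hat\varphi_j=\hat\mu$ for all $j$. By (16), $\psi_j^{-1}\hat\varphi_j$ then does not depend on $j$. By (5), every output therefore equals $\lambda M(\psi)^{-1}$.

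By (17), the points $s_0,\dots,s_r$ are unchanged when $\varphi$ is replaced by $\psi$. For small $h$ we also have $(\psi,t)\in U$. Hence

$$M(\psi)(t)=w(\psi)(t)=\varphi_q(z+h/2)=t+c_1h,$$

where $2c_1>0$ is the right slope of $\varphi_q$ at $z$. It follows that, for small $h$,

$$\|\hat\lambda_M-\lambda\|=\|\lambda-\lambda M(\psi)\|\ge|\lambda(t)-\lambda(t+c_1h)|\ge c_1|t-z|\,h .$$

Since $t=s_0\ne z$, this proves (iii). □

**Proof of Corollary 2.** Assumption (L3) implies piecewise monotonicity. By Theorem 2(i) and (iii), a clock-free rule is therefore linearly stable exactly when it is pointwise.

Write a pointwise rule as $M(\varphi)=\max_i\min_{j\in S_i}\varphi_j$, and let $q$ be the smallest size of an $S_i$. If $M$ is symmetric, it equals the maximum of its permuted versions. This maximum is $\max_{|S|=q}\min_{j\in S}\varphi_j$, the $q$th largest of the $\varphi_j$. Conversely, every order statistic is symmetric and pointwise.

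Time reversal exchanges the $q$th largest with the $q$th smallest, and these rules coincide only when $q=(p+1)/2$. □

**Proof of Theorem 3.** Since $d(\tilde X_{ij},\tilde X_{11})\le2\varepsilon_n$, we have $\|\gamma_jH_i\hat\varphi_{ij}-\hat\mu\|\le3\varepsilon_n+\rho_n$. The nested median is a pointwise rule with $np$ arguments. By (7), its value at $\varphi_{ij}=H_i^{-1}\Psi_j^{-1}$ is $\operatorname{med}_iH_i^{-1}$. This is the inverse of the upper median $\bar H$ of $H_1,\dots,H_n$. Lemma 1 gives

$$\|\hat\lambda-\lambda\bar H\|\le(1+4N)(3\varepsilon_n+\rho_n).$$

As $\lambda$ is Lipschitz, it remains to bound $\|\bar H-\mathrm{id}\|$, which is a standard quantile argument.

Let $0<u\le u_0$. If $\bar H(t)\ge t+u$, then at least $n/2$ of the events $\{H_i(t)\ge t+u\}$ occur. By (H), their frequency exceeds their probability by at least $cu$. The case $\bar H(t)\le t-u$ is analogous. Apply Hoeffding's inequality on a grid of mesh at most $u$, and use the monotonicity of $\bar H$ between grid points. This gives

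$$P\{\|\bar H-\mathrm{id}\|>2u\}\le2\,(u^{-1}+2)\exp(-2nc^2u^2).$$

The choice $u=c^{-1}\sqrt{\log n/n}$ proves the first claim.

If the $H_i$ lie in a fixed finite-dimensional space, the events above are half-spaces in the coefficients. Half-spaces form a Vapnik–Chervonenkis class, so the largest difference $D_n$ between frequency and probability over all of them is $\mathcal O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996). For $0<u\le u_0$, the event $\|\bar H-\mathrm{id}\|\ge u$ implies $D_n\ge cu$, which proves the second claim. □
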